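# Which Losses Make Predictive Deep Sets Universal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive Deep Sets (PDS) encode a labeled dataset as the function fitted to it by $M$ steps of kernel gradient descent. Hämäläinen, Katt and Kaski (2026) proved that, for the squared loss, every continuous permutation-invariant prediction map factors through this encoding. They conjectured the same for many smooth, strongly convex losses. We prove it, for every $M$ and with no bound on dataset size, for two families: smooth strictly convex functions of the residual, and exponential-family losses of condition number below $7+4\sqrt3$. For scalar labels we also prove a converse. Apart from one borderline condition number, a regular smooth loss is universal at a step size independent of $M$ exactly when it is a residual loss, or an exponential-family loss whose condition number is below an absolute constant. Every other such loss gives two different datasets the same encoding, even with the Gaussian kernel and arbitrarily small steps. The failures include losses arbitrarily close to the squared loss.

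## 1 INTRODUCTION

An amortized predictor first encodes a context dataset and then decodes a prediction. Information discarded by the encoder is lost to every decoder. Representation theorems for set encoders therefore rest on showing that the encoding can be inverted continuously (Zaheer et al., 2017; Gordon et al., 2019).

PDS use gradient descent in a reproducing kernel Hilbert space (RKHS) as the encoder. The representation theorem of Hämäläinen et al. (2026, Proposition 3) treats the squared loss. The iterate is then affine in the labels, and one step-size condition makes it invertible at every depth $M$. Other losses are left as a conjecture. For them the iterate is nonlinear, and its Jacobian is a sum of products of non-commuting matrices.

We find that smoothness and strong convexity do not decide the matter. What decides it is how the loss couples the prediction to the label. Our contributions are:

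- We extend the representation theorem to all smooth strictly convex residual losses. The result allows vector labels, ridge regularization and unbounded dataset size. It doubles the admissible step size, which is optimal.
- We prove it for well-conditioned exponential-family losses at a step size independent of $M$, and for a much wider class when the step size may shrink with $M$.
- For scalar labels, we classify the losses that are universal at every depth, leaving only one borderline condition number undecided.

## 2 BACKGROUND

We fix the notion of universality (Section 2.1) and recall the PDS encoder (Section 2.2).

### 2.1 Prediction Maps

Inputs and labels lie in metric spaces $\mathcal X$ and $\mathcal Y$. A *dataset* is a pair $Z=(X,Y)\in\mathcal X^n\times\mathcal Y^n$ with distinct inputs. Datasets of different sizes are topologized as a disjoint union. A *prediction map* $\pi(Q,Z)$ sends a query and a dataset to a distribution over targets. An *encoder* $r$ sends $Z$ to a function $\mathcal X\to\mathbb R^p$.

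**Definition 1** (Universality)**.** *Let $\mathcal D$ be a family of datasets closed under permutations. The encoder $r$ is universal on $\mathcal D$ if a continuous prediction map $\pi$ on $\mathcal D$ is permutation invariant exactly when*

$$\pi(Q,Z)=\rho\big(Q,X,r(Z)(X)\big) \tag{1}$$

*for some decoder $\rho$. The decoder must be continuous on the arguments that occur, and invariant under simultaneous permutations of $X$ and $r(Z)(X)$.*

A *collision* is an equality $r(X,Y)=r(X,Y')$ with $Y\ne Y'$. Given a collision, choose a continuous $f$ such that $\sum_i f(x_i,y_i)$ differs on the two datasets. The point mass at this sum is a continuous invariant prediction map. No decoder represents it, even a discontinuous one that sees the whole function $r(Z)$.

### 2.2 Encoding by Gradient Descent

Let $k$ be a continuous, strictly positive definite kernel with RKHS $\mathcal H_k$, and fix $h^{(0)}\in\mathcal H_k^p$. For a loss $\ell(u,y)$, a step size $\eta>0$ and a ridge parameter $\lambda\ge0$, the PDS encoder is $r(Z)=h^{(M)}$, where

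$$h^{(m+1)}=(1-\eta\lambda)h^{(m)}-\frac\eta n\sum_{i=1}^n k(\cdot,x_i)\,\nabla_u\ell\big(h^{(m)}(x_i),y_i\big). \tag{2}$$

We take $\lambda=0$ unless stated otherwise. Write $K$ for the Gram matrix of $X$, and put $G=\eta K/n$.

Hämäläinen et al. (2026) prove universality for $\ell=\frac12|u-y|^2$ and every $M\geq1$ when $\|G\|<1$, on closed families of datasets of bounded size.

## 3 UNIVERSALITY BEYOND THE SQUARED LOSS

Section 3.1 extends the representation theorem. Section 3.2 shows how far such an extension can go.

### 3.1 Residual and Canonical Losses

**Definition 2** (Residual and canonical losses)**.** *A loss is residual if*

$$\ell(u,y)=\varphi\big(u-g(y)\big)+c(y),$$

*and canonical if*

$$\ell(u,y)=A(u)-\langle u,g(y)\rangle+c(y).$$

*In both cases $g:\mathcal Y\to\mathbb R^p$ is a homeomorphism onto its image.*

Negative log-likelihoods of location families have the first form. Those of exponential families in their natural parameter have the second. The squared loss has both. We call a function *$L$-smooth* if its gradient is $L$-Lipschitz.

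**Theorem 3** (Universality)**.** *Let $M\ge1$ and $\eta>0$. In each case below, the PDS encoder is universal on the family of all datasets, of all sizes, that satisfy the displayed inequality.*

*(a) The loss is residual, $\varphi$ is strictly convex and $L$-smooth, $\lambda\ge0$, and*

$$L\|G\|+2\eta\lambda<2.$$

*(b) The loss is canonical, $A$ is $\mu$-strongly convex and $L$-smooth with $\kappa=L/\mu<7+4\sqrt3$, and*

$$L\|G\|<\frac\sigma{32},\qquad\text{where }\sigma=\frac{4\sqrt\kappa}{1+\kappa}-1>0.$$

*(c) The set $\mathcal Y\subseteq\mathbb R^p$ is open, $\nabla_u\ell$ is $L$-Lipschitz in $u$ and $b'$-Lipschitz in $y$, we have $\langle\nabla_u\ell(u,y')-\nabla_u\ell(u,y),\,y-y'\rangle\ge b|y-y'|^2$ with $b>0$, and*

$$ML\|G\|<\frac b{2b'}.$$

The proof is in Appendix A.1. Part (a) holds because gradient descent strictly contracts differences of residuals. For part (b), we run a hypothetical collision backwards from its last step and construct a monotone quantity from running averages.

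**Remark** (Optimal step size)**.** *Part (a) contains Proposition 3 of Hämäläinen et al. (2026). Its constant $2$ cannot be increased. For the squared loss with $\lambda=0$ and $M=2$, the labels enter through $G(2I-G)$, which is singular when $\|G\|=2$.*

### 3.2 A Classification of Scalar Losses

Part (c) confirms the conjecture if the step size may shrink like $1/M$. This keeps the total descent time short, whereas PDS are meant to approach the optimal fit. The guarantee for the squared loss has no such restriction, and we now determine which losses share it.

**Definition 4** (Regular losses)**.** *Let $p=1$ and let $\mathcal Y$ be an open interval. A loss $\ell\in C^2(\mathbb R\times\mathcal Y)$ is regular if*

- *$H:=\ell_{uu}>0$ and $B:=-\ell_{uy}>0$;*
- *each $\ell(\cdot,y)$ has a minimizer $u^*(y)$;*
- *$u^*(y_0)=0$ for some $y_0\in\mathcal Y$.*

*Its condition number is $\kappa(\ell)=\sup H/\inf H\in[1,\infty]$.*

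The condition $B>0$ says that larger labels pull the prediction upwards. The last condition only fixes the origin of the prediction scale.

**Theorem 5** (Classification)**.** *There is an absolute constant $\kappa_\star$, with $7+4\sqrt3\le\kappa_\star<10^4$, such that the following holds for every regular loss.*

*(a) Suppose $\ell$ is residual with $\sup H<\infty$, or canonical with $\kappa(\ell)<\kappa_\star$. Fix any kernel, any initialization, and any permutation-closed family $\mathcal D$ whose inputs $X$ lie in a compact set of tuples of distinct points. Then there is $\eta_0>0$ such that PDS are universal on $\mathcal D$ for all $\eta\le\eta_0$ and all $M\ge1$.*

*(b) Suppose $\ell$ is neither residual nor canonical, or is canonical with $\kappa(\ell)>\kappa_\star$. Take $k(x,x')=e^{-|x-x'|^2/2}$ and $h^{(0)}=0$. Then there are $n$ distinct inputs $X$ in some $\mathbb R^d$, a compact box in $\mathcal Y^n$, and $T>0$ with the following property. For every sufficiently small $\eta$, the encoder of depth $M=\lceil nT/\eta\rceil$ has a collision at $X$ with labels in that box.*

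For regular losses with bounded $H$, the only case not covered is that of a canonical loss with $\kappa(\ell)=\kappa_\star$.

The proof is in Appendices A.2–A.4. We first show that extra data points can steer the predictions at the original points along nearly any path. It then suffices to find a path along which the linearized encoder reverses orientation. For losses of neither type, many time scales amplify an arbitrarily small departure from the two forms into such a reversal. For canonical losses, its existence is governed by the condition number.

## 4 RELATED WORK

**Set encoders and neural processes.** The closest result is Proposition 3 of Hämäläinen et al. (2026). Our passage from an embedding to a decoder follows that paper, Gordon et al. (2019) and Zaheer et al. (2017). Young (2026) compares the expressivity of neural process architectures and proves injectivity of convolutional aggregation. In these injectivity results the encoding is affine in the labels or in fixed label features. Iterated functional updates were introduced as encoders by Xu et al. (2020).

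**Recovering training data.** Balle et al. (2022) recover a training example from a convex model trained to optimality. Barzilai et al. (2025) recover the centers of a kernel expansion from queries. We ask whether an unconverged iterate determines the labels, so no optimality condition is available.

**Inverse problems and optimization.** Our linearized problem is a finite-dimensional inverse source problem with final-time data. For parabolic equations, solvability conditions and examples of non-uniqueness are known (Isakov, 1991; Kamynin, 2003; Kostin, 2014). Here the coefficients must be generated by gradient descent on a prescribed loss. Our use of a sector inequality with a quadratic storage function follows the general method of Lessard et al. (2016). The running-average estimate is a variant of Hardy's inequality.

## 5 CASE STUDIES

We apply the theorems to three groups of losses.

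**Robust regression.** The losses $\log\cosh(u-y)$ and $\sqrt{1+|u-y|^2}$ are residual, strictly convex and $1$-smooth. They are universal at every depth when $\|G\|<2$, although neither is strongly convex.

**Cross-entropy.** For soft labels $y\in(0,1)$, consider

$$\ell(u,y)=\log(1+e^u)-uy+\tfrac\mu2u^2.$$

This loss is regular and canonical, with condition number $1+1/(4\mu)$. For $\mu\ge0.02$, Theorem 3(b) gives universality at every depth. For $0\le\mu\le10^{-5}$, Theorem 5(b) gives collisions. Collisions also occur for the Poisson loss $e^u-uy$ with real labels $y>0$.

**Near the squared loss.** For $0<\varepsilon<1/2$, let

$$\ell(u,y)=\tfrac12(u-y)^2+\tfrac\varepsilon2(\sin u-\sin y)^2.$$

This loss is analytic and regular, vanishes exactly when $u=y$, and has $|H-1|\le2\varepsilon$. At $y=0$ we have $B=1+\varepsilon\cos u$ and $H=1+\varepsilon\cos2u$. Both $B$ and $B/H$ depend on $u$, so by Lemma 7 the loss is neither residual nor canonical. It has collisions for every such $\varepsilon$. Hence no bound on the condition number other than $\kappa(\ell)=1$ ensures universality at all depths by itself.

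## 6 DISCUSSION

**Summary.** The PDS representation theorem extends at every depth to smooth strictly convex residual losses and to well-conditioned canonical losses. Among regular smooth scalar losses, these are the only families to which it extends.

**Limitations.** We do not determine the value of $\kappa_\star$ or the behavior at $\kappa(\ell)=\kappa_\star$. The converse concerns continuous scalar labels, and its examples may need large $n$, $d$ and $M$. Like the original proposition, our results assume distinct inputs and omit the learned corrections used in the practical architecture. They do not address sample efficiency.

**Impact.** Smooth, strictly convex robust losses can replace the squared loss in PDS with no loss of expressivity. For cross-entropy, a modest penalty on the logits secures the same guarantee.

# Supplementary Materials

## A PROOFS

Besides basic facts on ordinary differential equations and Euler's method, we use two standard results.

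**(F1)** Let $A$ be $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. If $z=u-u'$ and $w=\nabla A(u)-\nabla A(u')$, then

$$(\mu+L)\langle w,z\rangle\ge|w|^2+\mu L|z|^2$$

(Nesterov, 2004, Theorems 2.1.5 and 2.1.12).

**(F2)** A continuous injection from an open subset of $\mathbb R^N$ into $\mathbb R^N$ is a homeomorphism onto its image. If it is $C^1$ and its domain is connected, its Jacobian determinant does not take both signs. Both statements follow from the Brouwer degree (Deimling, 1985, Chapter 1).

### A.1 Proof of Theorem 3

**Reduction to injectivity.** Put $u_m=h^{(m)}(X)\in\mathbb R^{np}$. We write $G$ for $G\otimes I_p$ and apply gradients pointwise. In cases (a) and (b), the recursion depends on the labels only through $\gamma=g(Y)$, and it makes sense for every $\gamma\in\mathbb R^{np}$. In case (c), put $\gamma=Y$.

Suppose $\gamma\mapsto u_M$ is injective for every $u_0$ and every $G\succ0$ satisfying the step-size inequality. Then $(G,u_0,\gamma)\mapsto(G,u_0,u_M)$ is a continuous injection on an open subset of a Euclidean space. By (F2), its inverse is continuous.

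Both $G$ and $u_0$ are continuous in $X$, and $g^{-1}$ is continuous. So $E(Z)=(X,u_M)$ is a homeomorphism onto its image for each $n$, and hence on the disjoint union. It commutes with permutations. Thus $\rho(Q,\cdot)=\pi(Q,E^{-1}(\cdot))$ represents any continuous invariant $\pi$, and every map of the form (1) is invariant.

It remains to prove injectivity. Let $\Delta$ denote the difference between two runs with the same $G$ and $u_0$, and assume $\delta=\Delta\gamma\ne0$. Write $\|z\|_S^2=\langle z,Sz\rangle$.

**Part (a).** Put $a=1-\eta\lambda\in(0,1]$, $z_m=\Delta u_m-\delta$ and $w_m=\Delta\nabla\varphi(u_m-\gamma)$. Then

$$z_0=-\delta,\qquad z_{m+1}=az_m-Gw_m-(1-a)\delta.$$

By (F1) with $\mu=0$,

$$\|az_m-Gw_m\|_{G^{-1}}^2\le a^2\|z_m\|_{G^{-1}}^2-(2a-L\|G\|)\langle w_m,z_m\rangle.$$

By hypothesis $2a>L\|G\|$. Convexity gives $\langle w_m,z_m\rangle\ge0$, and strict convexity makes this strict at $m=0$. Therefore

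$$\|z_{m+1}\|_{G^{-1}}\le a\|z_m\|_{G^{-1}}+(1-a)\|\delta\|_{G^{-1}},$$

strictly at $m=0$. By induction $\|z_M\|_{G^{-1}}<\|\delta\|_{G^{-1}}$, so $\Delta u_M=z_M+\delta\ne0$.

**Part (b).** Divide the loss by $\sqrt{\mu L}$ and multiply $G$ by the same number. This changes neither the iterates nor $L\|G\|$. We may thus assume $\mu L=1$, so that $1\le L<4$ and $0<\sigma\le1$.

Suppose $\Delta u_M=0$. Reverse time by setting, for $1\le j\le M$,

$$z_j=\Delta u_{M-j},\qquad w_j=\Delta\nabla A(u_{M-j}),\qquad v_j=\frac1j\sum_{i=1}^jw_i.$$

With $z_0=0$, the recursion reads $z_j=z_{j-1}+G(w_j-\delta)$. Hence

$$z_j=jG(v_j-\delta). \tag{3}$$

Define

$$F_j=\|v_j-\delta\|_G^2-\frac{|v_j|^2}j.$$

Since $z_M=0$, we have $v_M=\delta$ and $F_M<0$. Let $j_0=\min(M,\lfloor4/\sigma\rfloor)$. We obtain a contradiction by showing that $F_{j_0}>0$ and that $F_j$ is nondecreasing afterwards.

*The initial value.* Put $t=j_0L\|G\|<1/8$ and $V=\max_{j\le j_0}|w_j|$. From (3) and $|w_j|\le L|z_j|$ we get $V\le tV+j_0L|G\delta|$. Thus

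$$|v_{j_0}|\le V\le\frac{j_0L\|G\|^{1/2}\|\delta\|_G}{1-t}.$$

It follows that $\|v_{j_0}\|_G\le\frac t{1-t}\|\delta\|_G$ and $|v_{j_0}|^2/j_0\le\frac{Lt}{(1-t)^2}\|\delta\|_G^2$. Therefore

$$F_{j_0}\ge\frac{(1-2t)^2-Lt}{(1-t)^2}\|\delta\|_G^2>0,$$

because $(1-2t)^2>9/16$ and $Lt<1/2$.

*Monotonicity.* Let $j_0<j\le M$, so that $j>4/\sigma$. Abbreviate $z=z_j$, $w=w_j$, $v=v_{j-1}$ and $e=w-v$. Then $v_j=v+e/j$. Using (3),

$$\|v_j-\delta\|_G^2-\|v-\delta\|_G^2=\frac{2\langle z,e\rangle-\|e\|_G^2}{j^2}.$$

Direct expansion gives

$$\frac{|v_j|^2}j-\frac{|v|^2}{j-1}\le\frac{2\langle v,e\rangle-|v|^2+|e|^2/j}{j^2}.$$

Consequently,

$$j^2(F_j-F_{j-1})\ge D-\Big(\|G\|+\frac1j\Big)|e|^2,\qquad D:=2\langle z,e\rangle-2\langle v,e\rangle+|v|^2. \tag{4}$$

Expanding both sides verifies the identity

$$3D=4\langle w,z\rangle-|w|^2-|z|^2+|w+z-3v|^2.$$

By (F1), the first three terms sum to at least $\sigma(|w|^2+|z|^2)$. Since $3e=2w-z+(w+z-3v)$, Cauchy–Schwarz gives

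$$9|e|^2\le6\big(|w|^2+|z|^2+|w+z-3v|^2\big).$$

Thus $D\ge\sigma|e|^2/2$. Both $\|G\|$ and $1/j$ are below $\sigma/4$, so (4) gives $F_j\ge F_{j-1}$.

**Part (c).** Write $u_m=u_0+G\alpha_m$, where $\alpha_0=0$ and $\alpha_{m+1}=\alpha_m-\nabla_u\ell(u_m,Y)$. Put $\varepsilon=L\|G\|$, and note that $M\varepsilon<b/(2b')\le1/2$. From $|\Delta\alpha_{m+1}|\le(1+\varepsilon)|\Delta\alpha_m|+b'|\delta|$ we obtain, for $m\le M$,

$$\varepsilon|\Delta\alpha_m|\le(e^{M\varepsilon}-1)b'|\delta|<b|\delta|.$$

Hence

$$\langle\Delta\alpha_{m+1}-\Delta\alpha_m,\delta\rangle\ge b|\delta|^2-\varepsilon|\Delta\alpha_m||\delta|>0.$$

Summing gives $\Delta\alpha_M\ne0$, so $\Delta u_M\ne0$. □

### A.2 From Reversals to Collisions

From now on $\ell$ is regular and $R=B/H$. For $K\succeq0$ and $Y\in\mathcal Y^n$, consider the flow

$$\dot\alpha=-\ell_u(K\alpha,Y),\qquad\alpha(0)=0, \tag{5}$$

and put $\Phi_{K,T}(Y)=\alpha(T)$. The total loss is nonincreasing along the flow and each $\ell(\cdot,y)$ is coercive. So $K\alpha$ stays bounded and the solution exists for all time.

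The Jacobian $D\Phi_{K,T}(Y)$ is continuous in $K$ and $Y$. It equals $J(T)$, where

$$\dot J=-H(a(t),Y)\,KJ+B(a(t),Y),\qquad J(0)=0, \tag{6}$$

and $a=K\alpha$. Here $H$ and $B$ denote diagonal matrices.

We now let the path $a$ be arbitrary. A *reversal* consists of $K\succ0$, labels $Y$, and a step function $a:[0,T]\to\mathbb R^n$ for which (6) gives $\det J(T)<0$.

**Lemma 6.** *If a regular loss has a reversal, then the conclusion of Theorem 5(b) holds for it.*

*Proof.* **Step 1: an external force.** Approximate $a$ boundedly in $L^1$ by a continuous path starting at $0$. A close approximation keeps $\det J(T)<0$, so assume $a$ is such a path. Put $F(t)=a(t)+K\int_0^t\ell_u(a(s),Y)\,ds$. The solution of

$$\dot\alpha=-\ell_u(F(t)+K\alpha,Y),\qquad\alpha(0)=0, \tag{7}$$

satisfies $F+K\alpha=a$. With $F$ held fixed, its Jacobian in $Y$ at time $T$ therefore has negative determinant. This persists under small uniform changes of $F$.

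Choose $y^\circ\ne y_0$, and let $\dot v=-\ell_u(v,y^\circ)$ with $v(0)=0$. Then $v$ moves monotonically towards $u^*(y^\circ)\ne0$. It has one strict sign for $t>0$, and $|v(t)|\le C\min(t,1)$.

We claim that the dilates $t\mapsto v(rt)$, $r>0$, span a dense subspace of the continuous functions on $[0,T]$ that vanish at $0$. Let a finite signed measure $\nu$ on $(0,T]$ annihilate them. For $0<z<1$, Fubini's theorem gives

$$0=\int_0^\infty r^{-z-1}\!\int v(rt)\,d\nu(t)\,dr=\Big(\int_0^\infty r^{-z-1}v(r)\,dr\Big)\int t^z\,d\nu(t).$$

The first factor is finite and nonzero. By analytic continuation, $\int t^z\,d\nu=0$ for $\operatorname{Re}z>0$. Taking $z=1,2,\dots$ and applying Weierstrass's theorem gives $\nu=0$, which proves the claim.

We may therefore take $F(t)=\sum_rc_rv(rt)$, a finite sum with $c_r\in\mathbb R^n$.

**Step 2: producing the force with data.** For each rate $r$, add a group of $N$ points with label $y^\circ$. Give each the diagonal Gram entry $r$, the Gram column $rc_r/N$ against the original points, and zero entries against all other new points. The Schur complement is $K-N^{-1}\sum_rrc_rc_r^\top$, so the enlarged matrix is positive definite for large $N$.

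If the points of group $r$ share a label $y_r$, they share a coefficient $\beta_r$. The flow becomes

$$\dot\alpha=-\ell_u\Big(K\alpha+\sum_rrc_r\beta_r,\,Y\Big),\qquad\dot\beta_r=-\ell_u\Big(r\beta_r+\frac rNc_r^\top\alpha,\,y_r\Big).$$

At $1/N=0$ and $y_r=y^\circ$, we have $r\beta_r(t)=v(rt)$, and $\alpha$ solves (7). The Jacobian in $(Y,(y_r))$ is then block triangular. Its diagonal blocks are the Jacobian of (7) and the scalars $\partial\beta_r(T)/\partial y_r$, which are positive because $B>0$. Its determinant is therefore negative, and remains so for large finite $N$.

The remaining label directions are supported in one group and have sum zero. Substitution in (6) shows that the Jacobian multiplies each by a positive scalar. The full determinant is thus negative.

We now have $K_1\succ0$, labels that we again call $Y$, and $T$ with $\det D\Phi_{K_1,T}(Y)<0$.

**Step 3: the Gaussian kernel.** Choose linearly independent vectors $z_i$ with Gram matrix $K_1$, and put $x_i=\sqrt\theta\,z_i$. Let $K$ be the Gaussian kernel matrix of these points. Put $b_i=k(x_i,0)$ and $\tilde K=K-bb^\top$. Then

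$$\tilde K_{ij}=b_ib_j\big(e^{\theta\langle z_i,z_j\rangle}-1\big),$$

so $\tilde K/\theta\to K_1$ as $\theta\to0$. Also $\Phi_{\tilde K,T/\theta}=\theta^{-1}\Phi_{\tilde K/\theta,T}$. Fix a small $\theta$ and rename $T/\theta$ as $T$. Then $\det D\Phi_{\tilde K,T}(Y)<0$.

Add $N$ copies of the input $0$ with a common label $\hat y$. Let $v$ now denote the prediction at $0$, which is $b^\top\alpha$ plus the sum of the new coefficients. The flow is

$$\dot\alpha=-\ell_u(\tilde K\alpha+bv,Y),\qquad\dot v=-N\ell_u(v,\hat y)+b^\top\dot\alpha.$$

Take $\hat y=y_0$. Fix $h^*\in\mathcal H_k$ with $h^*(x_i)=u^*(y_i)$ and $h^*(0)=0$. It minimizes the total loss for every $N$, and the distance to a minimizer does not increase along a convex gradient flow. So all predictions, and hence $\dot\alpha$, are bounded uniformly in $N$. On their range, $H$ has a positive lower bound. The second equation gives $v=O(1/N)$, and $\alpha$ converges uniformly to the flow (5) for $\tilde K$.

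Let $(p,q)$ be the derivative of $(\alpha,v)$ in a fixed label direction $(\delta,\hat\delta)$. Write $H_0,R_0$ for $H,R$ at $(v(t),y_0)$. Then

$$\dot p=-H(\tilde Kp+bq)+B\delta,\qquad\dot q=-NH_0(q-R_0\hat\delta)+b^\top\dot p.$$

Variation of constants gives

$$q(t)=\hat\delta\int_0^tNH_0(s)\,e^{-N\int_s^tH_0}\,R_0(s)\,ds+O\Big(\frac1N\sup_{s\le t}|\dot p(s)|\Big).$$

The integral is uniformly bounded, and at $t=T$ it tends to $R(0,y_0)$. Substitute this into the equation for $\dot p$. For large $N$ the error term can be absorbed, and Gronwall's inequality bounds $p$ and $\dot p$ uniformly.

If $\hat\delta=0$, then $q\to0$ uniformly and $p(T)\to D\Phi_{\tilde K,T}(Y)\delta$. If $\delta=0$, then $p(T)$ stays bounded and $q(T)\to R(0,y_0)\hat\delta$. The Jacobian determinant of $(Y,\hat y)\mapsto(\alpha(T),v(T))$ thus tends to

$$R(0,y_0)\det D\Phi_{\tilde K,T}(Y)<0.$$

Replacing $v$ by the common new coefficient preserves this sign. Zero-sum directions among the copies again contribute positive factors. Fix a large $N$ and move the copies to distinct nearby points. By continuity in the Gram matrix, the determinant stays negative.

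**Step 4: discretization.** Let $K$, $n$ and $Y$ refer to this final dataset. At the labels $Y_0=(y_0,\dots,y_0)$ the flow is stationary, and

$$D\Phi_{K,T}(Y_0)=B(0,y_0)\int_0^Te^{-sH(0,y_0)K}\,ds\succ0.$$

The coefficients of $h^{(m)}$ in the basis $k(\cdot,x_i)$ follow Euler's method for (5) with step $\eta/n$. Their Jacobians follow Euler's method for (6). So for all small $\eta$ and $M=\lceil nT/\eta\rceil$, the map from labels to coefficients has negative Jacobian determinant at $Y$ and positive Jacobian determinant at $Y_0$.

Fix a compact box in $\mathcal Y^n$ with both points in its interior. By (F2), the map is not injective on this box. Equal coefficients give equal functions, so there is a collision. □

### A.3 Losses of Neither Type

**Lemma 7.** *A regular loss is residual exactly when $R$ is independent of $u$, and canonical exactly when $B$ is independent of $u$. If it is neither, then $R(\cdot,y)$ and $B(\cdot,y)$ are both nonconstant for some single label $y$.*

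*Proof.* Implicit differentiation gives $(u^*)'(y)=R(u^*(y),y)>0$. Hence

$$\partial_y\big[\ell_u(s+u^*(y),y)\big]=H(s+u^*(y),y)\big[R(u^*(y),y)-R(s+u^*(y),y)\big]. \tag{8}$$

The left side vanishes identically exactly when the loss is residual, and the right side exactly when $R$ is independent of $u$. The canonical case follows by integrating $-\ell_{uy}=B$.

Let $\mathcal Y_R$ and $\mathcal Y_B$ be the closed sets of labels at which $R$ and $B$, respectively, are constant in $u$. Suppose both are proper subsets of $\mathcal Y$ and together cover it. Then both are nonempty. A component $I$ of $\mathcal Y\setminus\mathcal Y_B$ lies in $\mathcal Y_R$ and has an endpoint $y_1\in\mathcal Y_R\cap\mathcal Y_B$. Thus $H(\cdot,y_1)$ is constant.

By (8), $H(\cdot,y)$ is a translate of $H(\cdot,y_1)$ for every $y\in I$. So $B=HR$ is constant in $u$ on $I$, contradicting the choice of $I$. □

**Lemma 8.** *If $R(\cdot,y)$ and $B(\cdot,y)$ are both nonconstant for some $y$, then the loss has a reversal.*

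*Proof.* All labels will equal $y$, which we omit from the notation.

**Separated time scales.** Let $m$ be odd. Index the data points by $\{\pm1\}^{2m}$, with inner product $\langle f,f'\rangle=\mathbb E ff'$ under the uniform distribution. Let $\chi_1,\dots,\chi_{2m}$ be the coordinate functions. Let $\Pi_j$ be the orthogonal projection onto $\chi_j$, and set $\Pi_0=I-\sum_{j\ge1}\Pi_j$. Put $P_j=\sum_{i\ge j}\Pi_i$, with range $V_j$.

Take $K=\sum_{j=0}^{2m}\theta^j\Pi_j$. The path $a$ runs through stages $j=0,\dots,2m$ in order. It is constant on stage $j$, which lasts $t_j=\theta^{1/2-j}$. Write $H_j,B_j$ for the corresponding diagonal matrices. For a label direction $\delta$, the vector $\xi=KJ\delta$ satisfies $\dot\xi=-K(H_j\xi-B_j\delta)$ on stage $j$.

As $\theta\to\infty$, the matrix $t_jK$ tends to zero on $V_j^\perp$, and its eigenvalues on $V_j$ tend to infinity. So $t_jH_j^{1/2}KH_j^{1/2}$ differs by $o(1)$ from a positive semidefinite matrix with fixed range $H_j^{1/2}V_j$ and diverging nonzero eigenvalues. Recall that $\|e^{-S}-e^{-S'}\|\le\|S-S'\|$ for $S,S'\succeq0$. Conjugating by $H_j^{1/2}$, we find that $e^{-t_jKH_j}$ tends to the projection onto $H_j^{-1}V_j^\perp$ along $V_j$.

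In the limit, stage $j$ therefore changes $\xi$ by an element of $V_j$ and ends with $P_j(H_j\xi-B_j\delta)=0$. Later stages leave $\Pi_0\xi,\dots,\Pi_j\xi$ unchanged. The limiting final value of $\xi$ thus satisfies

$$\Pi_j\xi+\Pi_j(P_jH_jP_j)^{-1}P_jH_j(I-P_j)\xi=\Pi_j(P_jH_jP_j)^{-1}P_jB_j\delta$$

for each $j$, with inverses taken on $V_j$. The left sides form a block triangular system with identity diagonal. Hence

$$\lim_{\theta\to\infty}\det\big(KJ(T)\big)=\det\Gamma,\qquad\Gamma=\sum_j\Pi_j(P_jH_jP_j)^{-1}P_jB_j. \tag{9}$$

**Choice of the path.** Put

$$\zeta_1=m^{-1/2}\sum_{j\le m}\chi_j,\qquad\zeta_2=m^{-1/2}\sum_{j>m}\chi_j,\qquad c=\mathbb E|\zeta_1|.$$

Since $\mathbb E\zeta_1^2=1$ and $\mathbb E\zeta_1^4\le3$, Hölder's inequality gives $3^{-1/2}\le c\le1$.

For $j\geq1$, let $\zeta$ be the one of $\zeta_1,\zeta_2$ that does not involve $\chi_j$. Put $s_j=\chi_j\operatorname{sign}\zeta\in\{\pm1\}$, and view it as a multiplication operator. By independence, $\mathbb E[\chi_is_j\chi_l]$ vanishes unless one of $i,l$ is $j$ and the other lies in the opposite half. In that case it equals $c/\sqrt m$. Therefore

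$$S_j:=P_1s_jP_1=c\,(\chi_j\otimes\zeta+\zeta\otimes\chi_j). \tag{10}$$

*Stage $0$.* Set $a=0$. Then $\Pi_0\Gamma=R(0)\Pi_0$. So $\Gamma$ preserves $V_1$, and $\det\Gamma$ has the sign of $\det(\Gamma|_{V_1})$. Below, let $\delta\in V_1$.

*Stages $1\le j\le m$.* Choose $a_\pm$ with $R(a_+)>R(a_-)$, and set $a=a_\pm$ where $s_j=\pm1$. Then $H_j=\bar H+\tilde Hs_j$ and $B_j=\bar B+\tilde Bs_j$, with scalars independent of $j$ and $m$. The function

$$f(t)=\frac{\bar B+\tilde Bt}{\bar H+\tilde Ht}$$

is positive and strictly increasing on $[-1,1]$, since it is fractional linear with $f(\pm1)=R(a_\pm)$. The range of $S_j$ lies in $V_j$, and $S_j$ has eigenvectors $\chi_j\pm\zeta_2$ with eigenvalues $\pm c$. Hence

$$\langle\chi_j,\Gamma\delta\rangle=\langle f(S_j)\chi_j,\delta\rangle=p\langle\chi_j,\delta\rangle+q\langle\zeta_2,\delta\rangle,$$

where $p=\frac12(f(c)+f(-c))$ and $q=\frac12(f(c)-f(-c))$.

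*Stages $m<j\le2m$.* Choose $a'_\pm$ with $B(a'_+)>B(a'_-)$, and set $a=a'_\pm$ where $s_j=\pm1$. Denote the resulting scalars by primes, so that $\tilde B'>0$. Now $P_j\zeta_1=0$, so (10) gives $P_js_jP_j=0$. Hence

$$\langle\chi_j,\Gamma\delta\rangle=p'\langle\chi_j,\delta\rangle+q'\langle\zeta_1,\delta\rangle,$$

where $p'=\bar B'/\bar H'$ and $q'=c\tilde B'/\bar H'$.

**The determinant.** On the span of $\zeta_1$ and $\zeta_2$, the matrix of $\Gamma$ has diagonal entries $p,p'$ and off-diagonal entries $q\sqrt m,\,q'\sqrt m$. On zero-sum combinations within the two halves, it acts as $p$ and $p'$. Thus

$$\det(\Gamma|_{V_1})=(pp')^{m-1}\,(pp'-m\,qq').$$

Because $c\ge3^{-1/2}$, both $q/p$ and $q'/p'$ have positive lower bounds independent of $m$. The determinant is negative for large $m$. By (9), a large $\theta$ then gives a reversal. □

### A.4 Canonical Losses and the Proof of Theorem 5

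Call a matrix path $W$ on $[0,\infty)$ *$\kappa$-admissible* if

$$W(s)=\sum_{i=1}^nd_i(s)\,f_if_i^\top,$$

where the vectors $f_i$ span some $\mathbb R^q$ and the $d_i$ are measurable with values in $[1,\kappa]$. Rescaling $f_i$ shows that it is enough for each $d_i$ to lie in some interval $[c_i,\kappa c_i]$ with $c_i>0$. Define

$$\dot\Psi=-\Psi W,\qquad\Psi(0)=I,\qquad\Lambda_T=\int_0^T\Psi(s)\,ds.$$

Since $\Psi$ decays exponentially, $T=\infty$ is allowed. We set

$$\kappa_\star=\inf\{\kappa:\ \det\Lambda_T<0\text{ for some }\kappa\text{-admissible path and some }T\in(0,\infty]\}. \tag{11}$$

A negative determinant at $T=\infty$ implies one at a finite $T$.

**Lemma 9.** *We have $\kappa_\star\le7501$. Every regular canonical loss with $\kappa(\ell)>\kappa_\star$ has a reversal.*

*Proof.* Let $f_1,f_2,f_3$ be the unit vectors in the plane at angles $60^\circ,120^\circ,180^\circ$, and put $P_j=I-f_jf_j^\top$. Then $\sum_jf_jf_j^\top=\frac32I$. The matrix $\Pi=P_3P_2P_1$ has rank one, norm $1/4$ and trace $-1/8$.

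Let $\omega=1/5000$. Take $W=\omega I$ for a time $\omega^{-1}\log(17/16)$. Then take $W=\omega I+f_jf_j^\top$ for seven time units each, in the order $j=3,2,1$. Afterwards take $W=\omega I$. This path is admissible with $\kappa=1+3/(2\omega)=7501$, and

$$\omega\Lambda_\infty=\tfrac{16}{17}\big(\tfrac1{16}I+\Gamma_3\big),\qquad\Gamma_0=I,\qquad\Gamma_j=C_j+F_j\Gamma_{j-1}.$$

Here $F_j=e^{-7(\omega I+f_jf_j^\top)}$ and $C_j=\omega\int_0^7e^{-s(\omega I+f_jf_j^\top)}ds$.

We have $\|F_j\|\le1$, $\|C_j\|\le7\omega$ and $\|F_j-P_j\|\le\max(7\omega,e^{-7})=7\omega$. So $e:=\|\Gamma_3-\Pi\|\le42\omega=0.0084$. Expanding the $2\times2$ determinant around $\frac1{16}I+\Pi$ gives

$$\det\big(\tfrac1{16}I+\Gamma_3\big)\le-\tfrac1{256}+\big(\tfrac18+\tfrac14\big)e+e^2<0.$$

For the second claim, choose $\kappa<\kappa(\ell)$ and a $\kappa$-admissible path with $\det\Lambda_T<0$ at a finite $T$. Write $W=FDF^\top$, where $F$ has columns $f_i$ and $D=\operatorname{diag}(d_i)$.

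Append $n-q$ rows that make $F$ invertible, and scale them by $\varepsilon$. At $\varepsilon=0$, the new integral is $\Lambda_T\oplus TI$. So the determinant stays negative for small $\varepsilon>0$. We may thus assume that $F$ is invertible. By $L^1$ approximation, we may also assume that the $d_i$ are step functions.

The range of $H=A''$ contains $[c,c\kappa]$ for some $c>0$. Choose step functions $a_i$ with $A''(a_i(t))=c\,d_i(T-t)$, and put $K=F^\top F/c$. For any fixed labels, $B$ is a constant positive diagonal matrix. Equation (6) becomes

$$\tfrac d{dt}(FJ)=-W(T-t)\,FJ+FB.$$

Differentiating $\Psi(s)FJ(T-s)$ in $s$ shows that $FJ(T)=\Lambda_TFB$. Hence $\det J(T)<0$. □

The definition of $\kappa_\star$ excludes negative determinants below the threshold. We must also exclude zero determinants.

**Lemma 10.** *If $\kappa<\kappa_\star$, then $\Lambda_T$ is invertible for every $\kappa$-admissible path and every $T\in(0,\infty]$.*

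*Proof.* Fix $\kappa<\kappa'<\kappa_\star$. We first show that $W+E$ is $\kappa'$-admissible whenever $E$ is symmetric, measurable and uniformly small.

Choose $\varepsilon\in(0,1)$ with $(\kappa-\varepsilon)/(1-\varepsilon)\le\kappa'$. Choose vectors $z_l$ such that the $z_lz_l^\top$ form a basis of the symmetric matrices, and write $E=\sum_le_l(s)z_lz_l^\top$. For small fixed $\beta>0$, the constant matrix $C=\varepsilon\sum_if_if_i^\top-\beta\sum_lz_lz_l^\top$ is positive definite. Then

$$W+E=\sum_i(d_i-\varepsilon)f_if_i^\top+\sum_l(\beta+e_l)z_lz_l^\top+C.$$

This is $\kappa'$-admissible once the $e_l$ are small relative to $\beta$, because $C$ is a sum of constant rank-one terms.

Now suppose $\Lambda_T$ has corank $r\ge1$. Let the columns of $U$ and $V$ be bases of $\ker\Lambda_T^\top$ and $\ker\Lambda_T$. Perturb $W$ by $tS\mathbf 1_{[0,\tau]}$, with $S$ symmetric and $0<\tau<T$. The derivative of $\Lambda_T$ at $t=0$ is

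$$\Lambda'=-\int_0^\tau\Psi(s)\,S\,\Psi(s)^{-1}(\Lambda_T-\Lambda_s)\,ds.$$

Since $\Lambda_TV=0$ and $\Lambda_s=sI+O(s^2)$,

$$U^\top\Lambda'V=\tfrac12\tau^2\big(U^\top SV+O(\tau)\big).$$

By the Schur complement formula, the perturbed determinant is

$$c\,t^r\det(U^\top\Lambda'V)+o(t^r),$$

where $c\ne0$ does not depend on $S$ or $\tau$.

Choose $Z\in\mathbb R^{q\times r}$ with $U^\top Z$ and $Z^\top V$ both invertible. This is possible because both determinants are nonzero polynomials in $Z$. The two choices $S=Z\operatorname{diag}(\pm1,1,\dots,1)Z^\top$ give opposite signs to $\det(U^\top SV)$.

For one of them, taking $\tau$ small and then $t>0$ small gives a $\kappa'$-admissible path with negative determinant. This contradicts (11). □

**Proof of Theorem 5.** Part (b) follows from Lemmas 6–9. The residual case of part (a) follows from Theorem 3(a).

Let $\ell$ be canonical with $\kappa=\kappa(\ell)<\kappa_\star$. Rescale it so that $1\le A''\le\kappa$. By compactness only finitely many sizes occur in $\mathcal D$, so fix $n$. Let $\mathcal K$ be a compact set of positive definite matrices whose interior contains the Gram matrices that occur. By the reduction in Appendix A.1, it suffices to prove injectivity for all $K\in\mathcal K$, all $u_0$ and all $M$, once $\varepsilon=\eta/n$ is small.

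Apply the mean value theorem to $A'$ at each point and each step, and list the steps in reverse order. For two runs this gives

$$\Delta u_M=K^{1/2}\Lambda^\varepsilon K^{1/2}\delta,\qquad\Lambda^\varepsilon=\varepsilon\sum_{j=0}^{M-1}\Psi_j,$$

where

$$\Psi_0=I,\qquad\Psi_{j+1}=\Psi_j\big(I-\varepsilon K^{1/2}D_jK^{1/2}\big),$$

and each $D_j$ is diagonal with entries in $[1,\kappa]$. Put $D_j=I$ for $j\ge M$.

Suppose $\Lambda^\varepsilon$ is singular along a sequence with $\varepsilon\to0$. Pass to a subsequence along which $K$ converges in $\mathcal K$ and $\varepsilon M\to T\in[0,\infty]$. If $T=0$, then $\Lambda^\varepsilon/(\varepsilon M)\to I$, a contradiction.

Otherwise, pass to a further subsequence along which $s\mapsto D_{\lfloor s/\varepsilon\rfloor}$ converges weak-$*$ in $L^\infty$. The limit $D$ is diagonal with entries in $[1,\kappa]$. The linear interpolants of the $\Psi_j$ at times $j\varepsilon$ are uniformly bounded and uniformly Lipschitz, so we may assume that they converge locally uniformly.

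Passing to the limit in the summed recursion shows that their limit solves $\dot\Psi=-\Psi W$ for the $\kappa$-admissible path $W=K^{1/2}DK^{1/2}$. Moreover, for small $\varepsilon$ we have $\|\Psi_j\|\le e^{-cj\varepsilon}$, where $c=\min_{\mathcal K}\lambda_{\min}>0$. Dominated convergence gives $\Lambda^\varepsilon\to\Lambda_T$. Thus $\Lambda_T$ is singular, contradicting Lemma 10. This proves part (a).

Finally, Lemma 9 gives $\kappa_\star<10^4$. If $\kappa_\star<7+4\sqrt3$, choose $\kappa$ strictly between these two numbers. The loss

$$\tfrac12(u-y)^2+(\kappa-1)\log\cosh u$$

is regular and canonical, with condition number $\kappa$. Part (b) gives it collisions at fixed inputs for arbitrarily small steps, while Theorem 3(b) forbids them. Hence $\kappa_\star\ge7+4\sqrt3$. □
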